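\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\1{\mathbf{1}}
\newcommand\RR{\mathbb{R}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Ee{\mathcal{E}}
\newcommand\Ff{\mathcal{F}}
\newcommand\Gg{\mathcal{G}}
\newcommand\Kk{\mathcal{K}}
\newcommand\Nn{\mathcal{N}}
\newcommand\Pp{\mathcal{P}}
\newcommand\Fm{\Ff_{\mathrm{m}}}
\newcommand\Fv{\Ff_{\mathrm{v}}}
\newcommand\eps{\varepsilon}

\title{On the Exact Accuracy of the White Noise Approximation\\
in a Poissonian Change-Point Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ Poisson processes whose intensity has a jump of size $r$ at an
unknown location is considered. Dachian and Yang proved that, when $r\to0$ and
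$nr^2\to\infty$, the normalized likelihood ratio converges weakly to that of a
discontinuous signal in white Gaussian noise. This local limit theorem is
strengthened to a global, non-asymptotic, two-sided estimate. The Le Cam
distance between the two models is shown to be of exact order
$|r|\sqrt{\ln(2+\min\{n,r^{-2}\})}$, for all $n$ and $r$ and for every
measurable baseline intensity bounded away from zero and infinity. No other
family of signals in white noise gives a better order. For a baseline of bounded
variation, the same order is obtained for monotone changes of unknown shape,
while for two change-points the order becomes $\min\{1,|r|\sqrt{\ln(2+n)}\}$.
\end{abstract}

\section{Introduction}

The asymptotic study of a statistical model usually starts from the limit of its
normalized likelihood ratio (see, for example,~\cite{IH}). For change-point
models this limit depends on the type of observations. It is a log Poisson
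process for a Poisson intensity with a fixed jump, and a log Wiener process for
a discontinuous signal in white Gaussian noise (WGN); see,
respectively,~\cite{Kut,IH}. The passage from Poissonian limits to the Wiener one
was studied in~\cite{Da,DN}. Dachian and Yang~\cite{DY} then let the jump size
$r_n$ depend on the sample size. Their main theorem gives the log Wiener limit
when $r_n\to0$, $nr_n^2\to\infty$ and the baseline intensities are continuous
and uniformly convergent. More recently, Amiri and Dachian~\cite{AD21,AD26}
treated models in which the jump is replaced by a fast continuous transition.
These are weak limit theorems, and they do not say how far the model of
observations is from its limit.

The natural measure of this error is the Le Cam distance. Global equivalence of
Poissonian and WGN models is known for smooth intensities (see
Nussbaum~\cite{Nu} and Brown, Carter, Low and Zhang~\cite{BCLZ}). Ray and
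Schmidt-Hieber~\cite{RSH} found the exact order of the distance on H\"older
classes of index in $(1/2,1]$. The smoothness assumptions of these works exclude
a jump at an arbitrary location.

Here we find the exact order of the Le Cam distance for the change-point model.
In the case $r_n\to0$ of~\cite{DY} it is
\[
|r_n|\sqrt{\ln(1/|r_n|)}\,.
\]
The estimate holds on the whole parameter set. Its general form needs neither
continuity of the baseline nor any relation between $n$ and $r_n$. The logarithm
arises because the skewness of the Poisson noise costs an error of order $|r_n|$
at every dyadic scale between $1/n$ and $1/(nr_n^2)$, and these errors add in
quadrature.

Let us mention the origin of the tools. The upper bound uses localization by
sample splitting~\cite{Nu}, with an $L^4$ loss as in~\cite{RSH}, and the dyadic
quantile coupling of~\cite{KMT,BCLZ}. To remove all regularity of the baseline,
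we add a Lindeberg-type comparison with a process having the same third
cumulants. The lower bound is a bound on a barycentric transport cost in the
sense of~\cite{GRST}. We obtain it from a multiscale test functional, in the
spirit of the lower bounds for matchings~\cite{AKT} and
discrepancy~\cite{Ha}. The additional difficulty is that our functional has to
be convex.

Section~\ref{S2} introduces the models, and Section~\ref{S3} contains the main
theorem. Changes of unknown shape and pairs of change-points are treated in
Section~\ref{S4}, and statistical consequences in Section~\ref{S5}. The lemmas
are proved in Section~\ref{S6}.

\section{Change-point model and its Gaussian counterpart}
\label{S2}

The data are $n$ independent Poisson processes on $[0,\tau]$ with intensity
\[
\lambda_\vartheta(t)=\psi(t)+r\1_{\{t>\vartheta\}},
\]
where $\psi$ and $r\ne0$ are known and may depend on $n$. The sum of the
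processes is sufficient. So we observe one Poisson process $N$ of intensity
$n\lambda_\vartheta$, and this makes sense for any real $n>0$. If $\vartheta$ is
restricted to an interval, the observations outside it carry no information.
Hence we take $\vartheta\in\Theta=(0,\tau)$. Reversing time if necessary, we
also take $r>0$. We use the following conditions, the second one in
Section~\ref{S4} only.

\medskip
\noindent\textbf{(A1)} The function $\psi$ is Borel, and $\ell\le\psi\le L-r$
for some constants $\ell,L>0$.

\medskip
\noindent\textbf{(A2)} The total variation of $\psi$ does not exceed $L$.

\medskip
Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on
$\tau,\ell,L$. We write $\Ff_1=\{\lambda_\vartheta:\vartheta\in\Theta\}$. This
family is contained in
\[
\Fm=\{\psi+h:\ 0\le h\le r,\ h\text{ nondecreasing}\}.
\]

A \emph{WGN experiment} consists in observing $\dd Y=S\,\dd t+\dd W$, where $W$
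is a Wiener process and the signal $S\in L^2$ depends on the parameter in an
arbitrary way. For a family $\Ff$ of intensities, $\Pp_n(\Ff)$ is the Poisson
experiment with intensities $n\lambda$, $\lambda\in\Ff$, and $\Gg_n(\Ff)$ is the
WGN experiment with signals $2\sqrt{n\lambda}$. We put $\Pp_n=\Pp_n(\Ff_1)$ and
$\Gg_n=\Gg_n(\Ff_1)$.

Let $\|\cdot\|$ be the total variation ($L^1$) norm. For experiments $\Ee=(P_v)$
and $\Ee'=(Q_v)$, the deficiency and the Le Cam distance are
\[
\delta(\Ee,\Ee')=\inf_T\sup_v\|TP_v-Q_v\|,\qquad
\Delta(\Ee,\Ee')=\max\{\delta(\Ee,\Ee'),\delta(\Ee',\Ee)\},
\]
where $T$ runs over Markov kernels. We call $\Ee$ and $\Ee'$
\emph{$\eps_v$-close} if there are kernels in both directions whose errors at
each $v$ are at most $\eps_v$. The errors add under composition, and closeness
is preserved under products with a third experiment.

Our experiments are dominated and have Polish sample spaces, so two classical
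facts apply (see~\cite{LC} and~\cite[Chapter~6]{To}). First, $\delta$ is the
supremum of the deficiencies over finite subsets of the parameter set. The
second fact is the \emph{randomization criterion}. Let the parameter set be
finite, and let $Z=(Z_v)$ and $Z'=(Z'_v)$ be the densities of $(P_v)$ and
$(Q_v)$ with respect to dominating probabilities. Then $\Ee$ and $\Ee'$ are
$\eps_v$-close if and only if, under these probabilities,
\begin{equation}\label{crit}
|\Ex\Psi(Z)-\Ex\Psi(Z')|\le\sum_v\pi_v\eps_v
\end{equation}
for every finite maximum $\Psi(x)=\max_k\sum_vc_{kv}x_v$, where
$\pi_v=\max_k|c_{kv}|$.

Recall also that the laws of Poisson processes with intensities $f$ and $g$ are
at distance at most $2\|\sqrt f-\sqrt g\|_2$. For signals $S$ and $S'$ in WGN
the distance is at most $\|S-S'\|_2$.

\section{Behavior of the Le Cam distance}
\label{S3}

Put $\varkappa=\ln\bigl(2+\min\{n,r^{-2}\}\bigr)$. Our main result is the
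following.

\begin{theorem}\label{T1}
Assume \textbf{\upshape A1}, and let $n\ge1$.
\begin{enumerate}
\item[\upshape(i)] We have $\Delta(\Pp_n,\Gg_n)\le Cr\sqrt\varkappa$.
\item[\upshape(ii)] Every WGN experiment $\Gg$ indexed by $\Theta$ satisfies
$\Delta(\Pp_n,\Gg)\ge cr\sqrt\varkappa$.
\item[\upshape(iii)] If $\min\{n,1/r\}\ge C$, then both $\delta(\Pp_n,\Gg_n)$
and $\delta(\Gg_n,\Pp_n)$ are at least $cr\sqrt\varkappa$.
\end{enumerate}
\end{theorem}

Let us compare this with~\cite[Theorem~1]{DY}. Suppose that $r_n\to0$ and
$nr_n^2\to\infty$, that the baselines $\psi_n$ are continuous and converge
uniformly to $\psi_\infty$, and that $\vartheta_n\to\vartheta\in\Theta$. In
$\Gg_n$, the likelihood ratio of $\vartheta_n+u/(nr_n^2)$ to $\vartheta_n$ is
exactly $\exp\{W(v)-|v|/2\}$, where $W$ is a two-sided Wiener process and
\[
v=4n\int_{\vartheta_n}^{\vartheta_n+u/(nr_n^2)}
\bigl(\sqrt{\psi_n+r_n}-\sqrt{\psi_n}\,\bigr)^2\dd t\longrightarrow
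\frac{u}{\psi_\infty(\vartheta)}\,.
\]
So (i) gives the finite-dimensional convergence of the corresponding Poissonian
ratio $Z_n(u)$. On each half-line $Z_n$ is a positive martingale, and its limit
is continuous with mean one. Convergence on compacts then follows
from~\cite{Al}. The tails are controlled by
$\Pb\{\sup_{\pm u\ge D}Z_n(u)>\eps\}\le\Ex\min\{1,Z_n(\pm D)/\eps\}$. Thus the
log Wiener limit theorem of~\cite{DY} is a consequence of~(i). In the other case
of~\cite{DY}, where $r_n$ has a non-zero limit, (ii) excludes every WGN
approximation.

The proof of Theorem~\ref{T1} rests on five lemmas. The first one is a local
version of~\cite[Theorem~3]{BCLZ} suited to functions with jumps.

\begin{lemma}\label{L1}
Let $q>0$ be integrable on a bounded interval, and let $K\ge1$, $V>0$. Let $u$
run over the functions with $u>-2$, $K^{-1}\le(1+u/2)^2\le K$ and
$\sup|u|+\operatorname{Var}u\le V$, where $\operatorname{Var}$ is the total
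variation. Put $R=\int qu^4$. Then the Poisson experiment with intensities
$q(1+u/2)^2$ and the WGN experiment with signals $\sqrt q\,u$ are
\[
C\bigl(R+V^2\ln(2+R/V^4)\bigr)^{1/2}\text{-close},
\]
where $C$ depends only on $K$.
\end{lemma}

For an irregular $\psi$, the ratio $\lambda_\vartheta/\lambda_{\vartheta_0}$ may
have infinite variation. The next lemma shows that the bound nevertheless
persists. We put
\[
R(\lambda,\lambda_0)=n\int_0^\tau(\lambda-\lambda_0)^4\,\dd t,\qquad
\omega(R)=\bigl(R+r^2\ln(2+R/r^4)\bigr)^{1/2}.
\]

\begin{lemma}\label{L2}
Assume \textbf{\upshape A1}. Let $n>0$, let $\Ff\subset\Ff_1$ be finite and let
$\lambda_0\in\Ff$. Then $\Pp_n(\Ff)$ and $\Gg_n(\Ff)$ are
$C\omega\bigl(R(\lambda,\lambda_0)\bigr)$-close.
\end{lemma}

\begin{lemma}\label{L3}
Assume \textbf{\upshape A1}. Let $n>0$ and let $\Ff\subset\Fm$ be finite. In
each of $\Pp_n(\Ff)$ and $\Gg_n(\Ff)$ there is an $\Ff$-valued estimator with
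$\Ex_\lambda R(\lambda,\widehat\lambda)\le Cr^2$ for all $\lambda\in\Ff$.
\end{lemma}

\paragraph{Final argument for the upper bound}
It suffices to consider a finite $\Ff\subset\Ff_1$. Write $\Pp=\Pp_{n/2}(\Ff)$
and $\Gg=\Gg_{n/2}(\Ff)$. By sufficiency, $\Pp_n(\Ff)$ is equivalent to
$\Pp\otimes\Pp$, and $\Gg_n(\Ff)$ to $\Gg\otimes\Gg$. Each of these products
shares a factor with $\Pp\otimes\Gg$. We keep that factor, compute
$\widehat\lambda$ from it, and apply to the other factor a kernel of
Lemma~\ref{L2} with $\lambda_0=\widehat\lambda$. Let $R^*$ be the largest risk
$\Ex_\lambda R(\lambda,\widehat\lambda)$ of the two estimators. Since $\omega$
is increasing and concave,
\begin{equation}\label{glob}
\Delta\bigl(\Pp_n(\Ff),\Gg_n(\Ff)\bigr)\le C\omega(R^*).
\end{equation}
We have $R^*\le Cr^2$ by Lemma~\ref{L3}, and trivially $R^*\le n\tau r^4$. This
proves~(i).\qed

\medskip
For the lower bounds we need some notation. Let $\mu=(\mu_t)_{0\le t\le M}$ be a
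measurable family of probabilities on a bounded interval. We denote by $X^\mu$
the process with independent increments, starting from zero, such that for
bounded $f$
\begin{equation}\label{Xmu}
\ln\Ex\exp\int f\,\dd X^\mu
=\int_0^M\!\!\int\frac{e^{yf(t)}-1-yf(t)}{y^2}\,\mu_t(\dd y)\,\dd t .
\end{equation}
The integrand is defined by continuity at $y=0$. This process is centered and
has variance $t$. If $\mu_t$ is the point mass at $a(t)$, we write $X^a$. Thus
$X^0$ is a Wiener process, while for $a\ne0$ the process $X^a$ has compensated
jumps of size $a(t)$ at rate $a(t)^{-2}$.

\begin{lemma}\label{L4}
Let $a$ be a Borel function with $K^{-1}\le a\le K$ on $[0,M]$, and let
$\sigma\ne\sigma'$ belong to $\{-1,0,1\}$. Let $X$ and $Y$ be processes on
Polish probability spaces $(\Omega,P)$ and $(\Omega',Q)$, distributed as
$X^{\sigma a}$ and $X^{\sigma'a}$. If $M\ge C$, every kernel $T$ from $\Omega$
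to $\Omega'$ satisfies
\begin{equation}\label{weak}
\sup_{t\le M}\bigl\|T\bigl(X(t)P\bigr)-Y(t)Q\bigr\|+2\sqrt{M\|TP-Q\|}
\ge c\sqrt{\ln M}.
\end{equation}
Here $X(t)P$ is the signed measure with $P$-density $X(t)$, and $c,C$ depend
only on $K$.
\end{lemma}

\begin{lemma}\label{L5}
Assume \textbf{\upshape A1}, and let $n\ge1$. Then $\Delta(\Pp_n,\Gg)\ge cr$ for
every WGN experiment $\Gg$ indexed by $\Theta$.
\end{lemma}

\paragraph{Final argument for the lower bounds}
Put $M=\min\{n\tau/(3L),1/r\}$. When $M$ is bounded, so is $\varkappa$, and (ii)
follows from Lemma~\ref{L5}. We may therefore suppose that $M$ is large. Then
$r$ is small and $\ln M\ge c\varkappa$.

Let $P_\vartheta$ and $Q_\vartheta$ be the Poissonian and Gaussian laws. Put
$\vartheta_0=\tau/2$, $P=P_{\vartheta_0}$ and $Q=Q_{\vartheta_0}$. We
parametrize the points $\vartheta\le\vartheta_0$ by
$t=n\int_\vartheta^{\vartheta_0}\psi^{-1}$ and consider only $t\in[0,M]$. Under
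$P$, the process
\[
X(t)=\int_{[\vartheta,\vartheta_0)}\psi^{-1}(\dd N-n\psi\,\dd s)
\]
is distributed as $X^a$, where $a=1/\psi$ in the new time. The ratio
$Z=\dd P_\vartheta/\dd P$ satisfies $\Ex Z^2=e^{r^2t}$ and $\Ex ZX(t)=rt$. Hence
$\Ex(Z-1-rX(t))^2=e^{r^2t}-1-r^2t$. Since $r^2t\le r$, we obtain
\begin{equation}\label{lin}
\|P_\vartheta-P-rX(t)P\|\le Cr.
\end{equation}

In $\Gg_n$, put $Y(t)=\int_\vartheta^{\vartheta_0}\sqrt{n/\psi}\,\dd W$, where
$W$ is the noise under $Q$. This is a Wiener process in $t$. On
$(\vartheta,\vartheta_0]$ the two signals differ by $r\sqrt{n/\psi}\,(1+O(r))$,
so the same computation gives $\|Q_\vartheta-Q-rY(t)Q\|\le Cr$. Suppose that a
kernel, in either direction, has error at most $\eps$. Then the left side
of~\eqref{weak} is at most $2\eps/r+C+2\sqrt{\eps/r}$. For large $M$ this forces
$\eps\ge cr\sqrt{\ln M}$, which proves~(iii).

Now let $(Q_\vartheta)$ be any WGN experiment, with signals $S_\vartheta$. We
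may take $S_{\vartheta_0}=0$. Let $T$ and $T'$ be kernels to and from this
experiment with errors at most $\eps$. If $\eps\ge\sqrt r$, there is nothing to
prove. Otherwise
$\|Q_\vartheta-Q\|\le\|P_\vartheta-P\|+2\eps\le4\sqrt r$, whence
$\|S_\vartheta\|_2^2\le Cr$. Let $U$ be the change of sign of the Gaussian
observation. It preserves $Q$ and reverses the linear term of the likelihood
ratio, so $\|UQ_\vartheta+Q_\vartheta-2Q\|\le Cr$. The kernel $T''=T'UT$
therefore satisfies
\[
\|T''P-P\|\le2\eps,\qquad
\|T''(P_\vartheta-P)+(P_\vartheta-P)\|\le4\eps+Cr .
\]
By~\eqref{lin} and Lemma~\ref{L4} with $Y=-X$, we again get
$\eps\ge cr\sqrt{\ln M}$. This proves~(ii).\qed

\section{Changes of unknown shape and two change-points}
\label{S4}

The family $\Fm$ contains jumps of unknown size, staircases and continuous
monotone transitions. We compare it with the non-monotone families
\[
\Ff_2=\{\psi+r\1_{(\vartheta,\vartheta']}:0<\vartheta\le\vartheta'\le\tau\},
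\qquad
\Fv=\{\psi+h:0\le h\le r,\ \operatorname{Var}h\le2r\}.
\]

\begin{theorem}\label{T2}
Assume \textbf{\upshape A1} and \textbf{\upshape A2}, and let $n\ge1$. Up to
factors between $c$ and $C$, the distance
$\Delta\bigl(\Pp_n(\Ff),\Gg_n(\Ff)\bigr)$ equals
\begin{itemize}
\item $r\sqrt\varkappa$, if $\Ff_1\subset\Ff\subset\Fm$;
\item $\min\bigl\{1,r\sqrt{\ln(2+n)}\bigr\}$, if $\Ff_2\subset\Ff\subset\Fv$.
\end{itemize}
\end{theorem}

Two more lemmas are needed.

\begin{lemma}\label{L6}
Assume \textbf{\upshape A1} and \textbf{\upshape A2}. Let $n\ge1/2$ and let
$\Ff\subset\Fv$ be finite. In each of $\Pp_n(\Ff)$ and $\Gg_n(\Ff)$ there is an
$\Ff$-valued estimator with
$\Ex_\lambda R(\lambda,\widehat\lambda)\le Cr^2\ln(2+n)$ for all
$\lambda\in\Ff$.
\end{lemma}

\begin{lemma}\label{L7}
Assume \textbf{\upshape A1}. If $n\ge C$ and $r\ge n^{-1/10}$, then
$\Delta\bigl(\Pp_n(\Ff_2),\Gg_n(\Ff_2)\bigr)\ge c\min\{1,r\sqrt{\ln n}\}$.
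\end{lemma}

\paragraph{Final argument for Theorem~\ref{T2}}
Let $\lambda,\lambda_0\in\Fv$ and $u=2(\sqrt{\lambda/\lambda_0}-1)$. This
function is $\lambda-\lambda_0$ times a bounded Lipschitz function of
$(\lambda,\lambda_0)$. By \textbf{A2}, $\sup|u|+\operatorname{Var}u\le Cr$. So
Lemma~\ref{L1} with $q=n\lambda_0$ extends the conclusion of Lemma~\ref{L2}, and
hence~\eqref{glob}, to finite subsets of $\Fv$. The upper bounds follow from
Lemmas~\ref{L3} and~\ref{L6}, together with $R^*\le n\tau r^4$ and $\Delta\le2$.

All the families considered contain $\Ff_1$, so the distance is at least
$cr\sqrt\varkappa$ by Theorem~\ref{T1}. If $n$ is bounded or $r<n^{-1/10}$, then
$\varkappa\ge c\ln(2+n)$. The remaining case is Lemma~\ref{L7}.\qed

\section{Parameter estimation and hypothesis testing}
\label{S5}

Assume \textbf{A1}, and consider any loss with values in $[0,1]$, possibly
depending on $n$ and $r$. By Theorem~\ref{T1}(i), every estimator in one of the
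models $\Pp_n$, $\Gg_n$ has a randomized counterpart in the other whose risk
differs by at most $Cr\sqrt\varkappa$ at all points of $\Theta$. The same bound
therefore holds for the difference of the minimax risks, and of the Bayesian
risks under an arbitrary prior. Likewise, every test has a counterpart whose
power function is uniformly within $Cr\sqrt\varkappa$ of its own.

As a statement about all decision problems, this cannot be improved. Let
$\min\{n,1/r\}$ be large. By Theorem~\ref{T1}(iii) and the one-sided form
of~\eqref{crit}, there is a finite Bayesian problem with loss in $[0,1]$ in
which the Poissonian observations give a risk smaller by $cr\sqrt\varkappa$.
There is another one in which the Gaussian observations do.

\section{Proofs of the lemmas}
\label{S6}

We use twice the following form of Lindeberg's method. Let $g$ be a bounded
vector-valued function and $z^s=\int g\,\dd X^{(1-s)\mu+s\mu'}$. Let $G$ be a
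smooth function which, like each of its derivatives, grows at most
exponentially. With $\Gamma_{s,t}(y)=\Ex G(z^s+yg(t))$, we have
\begin{equation}\label{interp}
\Ex G(z^1)-\Ex G(z^0)=\int_0^1\!\dd s\int\!\dd t\int
\frac{\Gamma_{s,t}(y)-\Gamma_{s,t}(0)-y\Gamma'_{s,t}(0)}{y^2}\,
(\mu'_t-\mu_t)(\dd y).
\end{equation}
For $G(z)=e^{i\langle\xi,z\rangle}$, this follows by differentiating in $s$ the
characteristic function given by~\eqref{Xmu}. It extends to $C_c^\infty$ by
Fourier inversion, and to general $G$ by truncation and dominated convergence.

\begin{proof}[Proof of Lemma~\ref{L1}]
\emph{Step 1: one binomial variable.}
Let $\xi\sim\Nn(0,1)$, and let $B=B_m(\xi)$ be its quantile transform with law
$\mathrm{Bin}(m,1/2)$. Put $S=(2B-m)/\sqrt m$. By Carter and
Pollard~\cite[display following (5)]{CP}, for $m\ge1$,
\[
|S|\le C+|\xi|,\qquad|S-\xi|\le C\bigl(m^{-1/2}+|\xi|^3/m\bigr).
\]
For $|d|\le d_0<1$, let $\nu=\nu_{m,d}$ be the law with density
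$(1+d)^B(1-d)^{m-B}$ with respect to $\Nn(0,1)$. We claim that its
Kullback--Leibler divergence satisfies
\begin{equation}\label{node}
\KL\bigl(\nu_{m,d},\Nn(b,1)\bigr)\le C(d^2+m^2d^8)+(d\sqrt m-b)^2,
\end{equation}
with $C$ depending on $d_0$. This is trivial for $m=0$. For $m\ge1$, put
$a=d\sqrt m$ and $D=\ln(\dd\nu/\dd\Nn(a,1))$. Taylor's formula gives
$D=a(S-\xi)+O\bigl((|a|^3|S|+a^4)/m\bigr)$, so
\[
|D|\le C|a|\bigl(m^{-1/2}+(1+|a|+|\xi|)^3/m\bigr).
\]
Both $\nu$ and $\Nn(a,1)$ have $\Nn(0,1)$-densities with second moment at most
$e^{a^2}$. Under either law, $\Pb\{|\xi|>x\}\le2e^{a^2/2-x^2/4}$ by the
Cauchy--Schwarz inequality. Hence $\Ex\xi^6\le C(1+a^6)$ and
$\Ex D^2\le C(d^2+m^2d^8)$ under either law. Now
\[
\KL\bigl(\nu,\Nn(a,1)\bigr)=\Ex_\nu(D-1+e^{-D})
\le\tfrac12\Ex_\nu D^2+\tfrac12\Ex_{\Nn(a,1)}D^2 .
\]
Replacing $a$ by $b$ adds $(a-b)(\Ex_\nu\xi-a)+(a-b)^2/2$ to the divergence.
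Since $(\Ex_\nu\xi-a)^2\le2\KL(\nu,\Nn(a,1))$, we get~\eqref{node}.

\emph{Step 2: the coupling.}
We may suppose that $R\le1$. After the time change $t\mapsto\int^tq$, we have
$q=1$ on some $(0,M]$. We extend the observation interval to $I_0=(0,2^J]$,
where $2^J\ge(1+M)^2$, putting $u=0$ on the new part. We then replace $u$ by its
averages over unit cells. This changes both laws by at most $V$, and does not
increase $R$, $\int|u|$ or $\operatorname{Var}u$.

Put $f=(1+u/2)^2$. For a dyadic $I\subset I_0$ with $|I|\ge2$, let $e_I$ be the
normalized Haar function, positive on the left half of $I$. Let
\[
\Lambda_I=\int_If,\qquad f_I=\frac{\Lambda_I}{|I|},\qquad
d_I=\frac{|I|^{1/2}\langle f,e_I\rangle}{\Lambda_I},\qquad
b_I=\langle u,e_I\rangle .
\]
Then $|d_I|\le d_0(K)<1$. Take a Wiener process $W$, put $\xi_I=\int e_I\,\dd W$,
and take an independent Poisson variable $N_{I_0}$ of mean $2^J$. Recursively,
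assign $B_{N_I}(\xi_I)$ of the $N_I$ points of $I$ to its left half and the rest
to its right half. In unit cells, place the points uniformly. This couples the
two observations under $u=0$.

Let $Z$ and $Z'$ be the Poissonian and Gaussian likelihood ratios of $u$ to $0$.
The two conditional distributions of the coupling are kernels which do not
depend on $u$. Their errors are at most $\Ex|Z-Z'|\le(2\KL(Z\Pb,Z'\Pb))^{1/2}$.
Under $Z'\Pb$, the $\xi_I$ are independent with laws $\Nn(b_I,1)$. Under $Z\Pb$,
the count $N_I$ is Poisson of mean $\Lambda_I$, and $\xi_I$ has law
$\nu_{N_I,d_I}$ given the coarser variables. The variables $N_{I_0}$ and
$W(2^J)$ contribute at most $C(MV)^2/2^J\le CV^2$ to the divergence. The chain
rule, \eqref{node} and $\Ex(\sqrt{N_I}-\sqrt{\Lambda_I})^2\le1$ thus give
\begin{equation}\label{chain}
\KL(Z\Pb,Z'\Pb)\le CV^2+C\sum_I\Bigl(d_I^2+|I|^2d_I^8
+\bigl(d_I\sqrt{\Lambda_I}-b_I\bigr)^2\Bigr).
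\end{equation}

\emph{Step 3: summation.}
The square function
$\mathcal Sg=\bigl(\sum_I\langle g,e_I\rangle^2\1_I/|I|\bigr)^{1/2}$ and the
dyadic maximal function $g^*$ are bounded in $L^4$, by the Burkholder and Doob
inequalities. Therefore
\[
\sum_I|I|d_I^4\le C\int\bigl(\mathcal S(f-1)\bigr)^4\le CR,
\]
and so $\sum|I|^2d_I^8\le CR$. Next,
$d_I\sqrt{\Lambda_I}=f_I^{-1/2}\bigl(b_I+\langle u^2,e_I\rangle/4\bigr)$. The
last terms in~\eqref{chain} thus sum to at most
\[
C\sum_I\langle u^2,e_I\rangle^2+C\sum_Ib_I^2(f_I-1)^2
\le CR+C\int(\mathcal Su)^2\bigl((f-1)^*\bigr)^2\le CR.
\]
Finally, on the level $|I|=2^j$ we have $\sum|d_I|\le CV$ and
$\sum d_I^4\le C2^{-j}R$. By H\"older's inequality,
\[
\sum_{|I|=2^j}d_I^2\le CV^2\min\bigl\{1,(2^{-j}R/V^4)^{1/3}\bigr\}.
\]
The sum over $j\ge1$ is at most $CV^2\ln(2+R/V^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
\emph{Step 1: reduction.}
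We use the time $t=n\int_0^s\lambda_0^{-1}$, and put $a=1/\lambda_0$ and
$v=\lambda-\lambda_0$. The Poisson intensity becomes $a^{-2}(1+av)$. After
subtraction of the signal of $\lambda_0$, the Gaussian signal becomes
$2a^{-1}(\sqrt{1+av}-1)$. The function $v$ equals $r$ or $-r$ on an interval and
vanishes elsewhere.

We extend the time interval to some $(0,2^J]$, with $a=1/\ell$ and $v=0$ on the
new part. We round the endpoints of the support of $v$ to integers, at a cost
$Cr$. The length $m=m_v$ of the support is then at most
$1+CR(\lambda,\lambda_0)/r^4$. At a cost $Cr^2\sqrt m$, we replace the intensity
by $a^{-2}e^{av}$ and the signal by $v$.

Let $\kappa^\mu(v)$ denote~\eqref{Xmu} with $f=v$, and let $\Ee^\mu$ be the
experiment with likelihood ratios
$Z^\mu_v=\exp\{\int v\,\dd X^\mu-\kappa^\mu(v)\}$. It remains to show that
$\Ee^a$ and $\Ee^0$ are $C\eps_v$-close, where
\[
\eps_v=r^2\sqrt m+r\sqrt{\ln(2+m)} .
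\]
We may discard those $v$ for which $r^4m>1$, since $\eps_v>1$ for them.

\emph{Step 2: an intermediate experiment.}
Put $k=2/\ell$ and $p=a/k\le1/2$. Let $\mu'_t$ give mass $p(t)$ to $k$ and mass
$1-p(t)$ to $0$, so that its mean is $a(t)$. The experiment $\Ee^{\mu'}$ is the
product of the Poisson experiment with intensities $pk^{-2}e^{kv}$ and the WGN
experiment with signals $\sqrt{1-p}\,v$. Lemma~\ref{L1} applies to the first
factor, with $q=pk^{-2}$, $u=2(e^{kv/2}-1)$ and $V=Cr$. As
$\sqrt q\,u=\sqrt p\,v+O(v^2)$, this factor is $C\eps_v$-close to the WGN
experiment with signals $\sqrt p\,v$. Hence $\Ee^{\mu'}$ and $\Ee^0$ are
$C\eps_v$-close.

\emph{Step 3: smoothing.}
We regard $v$ as a vector in $\RR^{2^J}$. For $0\le j\le J$, let $A_j$ be the
averaging over dyadic blocks of length $2^j$. Put $A_{J+1}=0$,
$\Pi_j=A_j-A_{j+1}$ and $\Sigma=\sum_j2^{-j/2}\Pi_j$. We have
\begin{equation}\label{haar}
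\|\Pi_jv\|_1\le Cr\min\{2^j,m\},\qquad\|A_jv\|_\infty\le r\min\{1,m2^{-j}\}.
\end{equation}
Thus $\|\Pi_jv\|_2^2\le Cr^2\min\{2^j,m^22^{-j}\}$, and
\begin{equation}\label{sig}
\langle v,\Sigma v\rangle\le Cr^2\sqrt m\le C,\qquad
\|\Sigma v\|_2^2\le Cr^2\ln(2+m).
\end{equation}
Fix $\Psi$ as in~\eqref{crit} and put $\eps=\sum\pi_v\eps_v$. Take an
independent $\zeta\sim\Nn(0,\Sigma)$. For $\theta=0,1,2$, set
\[
H_v(\theta)=\exp\bigl\{\theta\langle v,\zeta\rangle
-\theta^2\langle v,\Sigma v\rangle/2\bigr\},\qquad
f_\mu(\theta)=\Ex\Psi\bigl((Z^\mu_vH_v(\theta))_v\bigr).
\]
So $f_\mu(\theta)$ corresponds to the product of $\Ee^\mu$ with a Gaussian
experiment. For $\Ee^0$, this product is equivalent to observing the signal
$(1+\theta^2\Sigma)^{1/2}v$, which is within $2\|\Sigma v\|_2$ of $v$. By Step~2
and~\eqref{sig}, $|f_{\mu'}(\theta)-f_0(0)|\le C\eps$. In Step~4 we show that
\begin{equation}\label{lind}
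|f_a(\theta)-f_{\mu'}(\theta)|\le C\eps,\qquad\theta=1,2.
\end{equation}
The smoothing is then removed by convexity. By~\eqref{sig},
$\Ex|1+H_v(2)-2H_v(1)|\le C\langle v,\Sigma v\rangle\le C\eps_v$. The
sublinearity of $\Psi$ and Jensen's inequality give
\[
2f_a(1)-f_a(2)-C\eps\le f_a(0)\le f_a(1).
\]
Hence $|f_a(0)-f_0(0)|\le C\eps$, and the lemma follows from~\eqref{crit}.

\emph{Step 4: proof of~\eqref{lind}.}
Put $c_v=\kappa^a(v)+\theta^2\langle v,\Sigma v\rangle/2$ and
$F(z)=\Psi\bigl((e^{\langle v,z\rangle-c_v})_v\bigr)$. We apply~\eqref{interp}
to $G(z)=\Ex F(z+\theta\zeta)$. Here $\mu_t$ is the point mass at $a(t)$, and
$g=g(t)$ is the basis vector of the unit cell containing $t$. Since $\mu_t$ and
$\mu'_t$ have the same mean, $|\kappa^a(v)-\kappa^{\mu'}(v)|\le Cr^4m$.
Consequently,
\[
\Ex G(z^0)=f_a(\theta),\qquad\Ex G(z^1)=f_{\mu'}(\theta)+O(\eps),\qquad
\Ex e^{\langle v,z^s+\theta\zeta\rangle-c_v}\le C.
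\]
For the same reason, the inner integral in~\eqref{interp} is bounded by
$C\sup_{0\le y\le k}|\Gamma^{(4)}_{s,t}(y)|$.

We have $\Gamma^{(4)}_{s,t}(y)=\partial_g^4\bar F(yg)$, where
$\bar F(x)=\Ex F(z^s+\theta\zeta+x)$. By telescoping,
\[
\partial_g^4=4\sum_{j=0}^J\int_0^1\partial_{\Pi_jg}\,\partial_h^3\,\dd\rho,
\qquad h=A_{j+1}g+\rho\,\Pi_jg .
\]
The vector $z^s+\theta\zeta$ has an independent Gaussian summand $\xi$ with
covariance $\Sigma_s=s/2+\Sigma$. Put $\eta=\langle\Sigma_s^{-1}h,\xi\rangle$.
Its variance $\nu^2$ satisfies
\[
\nu^2\le\sum_{i\ge j}\frac{2^{-i}}{s/2+2^{-i/2}}\le C\nu_j(s)^2,\qquad
\text{where }\nu_j(s)^2=\min\{2^{-j}/s,\,2^{-j/2}\}.
\]
Three Gaussian integrations by parts give
\[
\partial_{\Pi_jg}\partial_h^3\bar F(yg)
=\Ex\bigl[\partial_{\Pi_jg}F(z^s+\theta\zeta+yg)\,(\eta^3-3\nu^2\eta)\bigr].
\]
Almost everywhere,
$|\partial_{\Pi_jg}F(z)|\le\sum_v\pi_v|\Pi_jv(t)|\,e^{\langle v,z\rangle-c_v}$.
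Under the exponential tilting by $v$, the variable $\eta$ has law
$\Nn(\langle v,h\rangle,\nu^2)$. So, by~\eqref{haar},
\[
|\Gamma^{(4)}_{s,t}(y)|\le C\sum_v\pi_v\sum_j|\Pi_jv(t)|
\Bigl(\nu_j(s)^3+r^3\min\{1,m_v2^{-j}\}^3\Bigr).
\]
We have $\int_0^1\nu_j(s)^3\,\dd s\le C2^{-5j/4}$. Integrating in $s$ and $t$
and using~\eqref{haar} again, we obtain at most
$C\sum_v\pi_v(r+r^4m_v)\le C\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
For an interval $I$, put $U(I)=N(I)/n$ and $q(x)=x$ in the Poisson case, and
$U(I)=n^{-1/2}\int_I\dd Y$ and $q(x)=2\sqrt x$ in the Gaussian case. In both
cases $c\le q'\le C$ on $[\ell,L]$. The noise $\xi(I)=U(I)-\int_Iq(\lambda)$ has
independent increments, and
\begin{equation}\label{mgf}
\Ex e^{nz\xi(I)}\le e^{C_0nz^2|I|},\qquad|z|\le1.
\end{equation}
Let $I_v$ be nested intervals of length $v$ with a common endpoint. The maximal
inequality for the supermartingale $\exp\{nz\xi(I_v)-C_0nz^2v\}$, with $|z|$ a
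small multiple of $y$, gives
\begin{equation}\label{ville}
\Pb\{|\xi(I_v)|\ge yv\text{ for some }v\ge v_0\}\le2e^{-cny^2v_0},
\qquad0<y\le C.
\end{equation}

Let $\widehat b(I)$ minimize $|U(I)-\int_Iq(\psi+b)|$ over $b\in[0,r]$. As in
isotonic regression, put
$\widehat h(t)=\sup_{s<t}\inf_{s'>t}\widehat b((s,s'])$, where $s,s'\in(0,\tau)$
are rational. Let $\lambda=\psi+h$ and $0<x\le r$, and define
\[
\sigma(t)=\sup\{v\in[0,\tau-t]:h(t+v)\le h(t)+x/2\}.
\]
Fix a rational $s'\in(t,t+\sigma(t))$. If $\widehat h(t)>h(t)+x$, then
$\xi((s,s'])\ge cx(s'-s)$ for some $s<t$. By~\eqref{ville},
\[
\Pb\{\widehat h(t)>h(t)+x\}\le2e^{-cnx^2\sigma(t)}.
\]
Since $\int_0^{\tau-v}(h(t+v)-h(t))\,\dd t\le rv$, the set $\{\sigma<v\}$ has
measure at most $v+2rv/x\le3rv/x$. Deviations downwards are treated in the same
way, with $s$ fixed instead of $s'$. It follows that
\[
\int_0^\tau\Pb\{|\widehat h(t)-h(t)|>x\}\,\dd t\le\frac{Cr}{nx^3}.
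\]
Integrating against $4x^3\,\dd x$ over $(0,r]$, we get
$n\,\Ex\int(\widehat h-h)^4\le Cr^2$. Finally, let $\widehat\lambda$ be an
element of $\Ff$ nearest to $\psi+\widehat h$ in $L^4$. This at most doubles the
$L^4$ error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Denote the left side of~\eqref{weak} by $D$. Draw $\omega$ from $P$ and then
$\omega'$ from $T(\omega,\cdot)$. By maximal coupling, draw $\omega''$ with law
$Q$ and $\Pb\{\omega''\ne\omega'\}\le\|TP-Q\|$. Write $X=X(\omega)$ and
$Y=Y(\omega'')$. Since $\Ex X(t)^2\le M$,
\begin{equation}\label{test}
\bigl|\Ex\,\Phi(\omega'')\bigl(X(t)-Y(t)\bigr)\bigr|\le D\sup|\Phi|
\end{equation}
for every bounded measurable $\Phi$ and every $t\le M$.

\emph{Step 1: the functional.}
Let $J=\lfloor\frac12\log_2M\rfloor$. The letters $I,H$ denote dyadic
subintervals of $(0,M]$ of length $2^{-j}M$, where the level $j$ runs from $0$
to $J-1$. Thus $|I|\ge\sqrt M$. Let $\eta_I$ equal $-1$ on the left half of $I$,
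$1$ on the right half and $0$ elsewhere. Put
\[
w_I=\frac{|I|^{3/2}}M,\qquad
g_I(t)=\frac{\operatorname{dist}(t,\RR\setminus I)}{|I|^{3/2}},\qquad
x_I=\int g_I\,\dd X=\frac1{Mw_I}\int\eta_IX\,\dd t,
\]
and define $y_I$ from $Y$ in the same way. We have $0\le g_I\le|I|^{-1/2}/2$,
$\int g_I^2=1/12$ and $\int g_I^3=|I|^{-1/2}/32$. The weights $w_I$ of the
subintervals of $H$ lying $k$ levels below it sum to $2^{-k/2}w_H$.

Let $b=\operatorname{sign}(\sigma'-\sigma)$, $\chi(s)=1/(1+s^2)$ and
$\phi(x)=\int_0^x\arctan(s-b)\,\dd s$. Then
\[
|\phi'|\le2,\qquad\phi''=\chi(\cdot-b),\qquad|\chi'|\le\chi,\qquad
|\chi''|\le2\chi .
\]
Let $\gamma=\gamma_0/\sqrt J$, where $\gamma_0=\gamma_0(K)$ will be small. For a
vector $z=(z_I)$, define
\[
S_I(z)=\gamma\sum_{H\supsetneq I}\eta_H(I)\,\phi'(z_H),\qquad
F(z)=\sum_Iw_I\,\chi\bigl(S_I(z)\bigr)\,\phi(z_I).
\]
Here $\eta_H(I)$ is the constant value of $\eta_H$ on $I$. The factor
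$\chi(S_I)$ acts as a smooth stopping rule.

\emph{Step 2: $F$ is convex on the cube $\max|z_I|\le B$, where $B=50\sqrt J$.}
Let dots denote derivatives in a direction $v$. Put
\[
q_I=\phi''(z_I)v_I^2,\qquad
\bar q_I=\sum_{H\supsetneq I}(|H|/|I|)^{1/8}q_H .
\]
Then $\dot S_I^2\le C\gamma^2\bar q_I$ by the Cauchy--Schwarz inequality, and
$|\ddot S_I|\le\gamma\bar q_I$. On the cube, $|\phi(z_I)|\le2B$ and
$|v_I|\le3B\sqrt{q_I}$. So the second derivative of $\chi(S_I)\phi(z_I)$ is
\[
\chi q_I+2\chi'\dot S_I\phi'v_I+(\chi''\dot S_I^2+\chi'\ddot S_I)\phi
\ \ge\ \chi(S_I)\bigl(q_I-C\gamma B(q_I+\bar q_I)\bigr).
\]
If $I\subset H$ lies $k$ levels below $H$, then $|S_I-S_H|\le2\gamma k$. For
small $\gamma_0$ this gives
$\chi(S_I)\le e^{2\gamma k}\chi(S_H)\le2^{k/8}\chi(S_H)$. Therefore
\[
\sum_Iw_I\chi(S_I)\bar q_I\le\sum_{k\ge1}2^{-k/4}\sum_Hw_H\chi(S_H)q_H .
\]
As $\gamma B=50\gamma_0$, we get $\ddot F\ge0$ when $\gamma_0$ is small.

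\emph{Step 3: the gradient.}
Put $G(t,z)=\sum_H\eta_H(t)\,\partial_HF(z)/w_H$. Then
\[
\langle\nabla F(y),x-y\rangle=\frac1M\int_0^MG(t,y)\bigl(X(t)-Y(t)\bigr)\dd t .
\]
Differentiating $F$, we find
\[
|G(t,z)|\le\Bigl|\sum_{H\ni t}\chi(S_H)\eta_H(t)\phi'(z_H)\Bigr|
+2\gamma U(t,z),\qquad
U(t,z)=\sum_{H\ni t}\sum_{I\subsetneq H}\frac{w_I}{w_H}|z_I| .
\]
Let $s_0=0,s_1,\dots,s_J$ be the partial sums of $\gamma\eta_H(t)\phi'(z_H)$
along the chain of intervals containing $t$. The first sum above is
$\gamma^{-1}\sum_j\chi(s_j)(s_{j+1}-s_j)$. By Taylor's formula, it differs from
$\gamma^{-1}\arctan s_J$ by at most $2\gamma J$. Hence
\begin{equation}\label{grad}
|G(t,z)|\le C\sqrt J/\gamma_0\quad\text{on}\quad
\Kk=\Bigl\{z:\max_I|z_I|\le B,\ \max_tU(t,z)\le50J\Bigr\}.
\end{equation}

\emph{Step 4: the exceptional event.}
By~\eqref{Xmu}, $\Ex\exp\int f\,\dd X\le\exp\int f^2$ whenever $K|f|\le1$. For
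large $M$ we can take $f=\pm\sqrt Jg_I$, which gives
$\Pb\{|x_I|>B\}\le2e^{-49J}$.

Next, let $\mathcal I$ contain at most one interval of each level. Every
$f=\sum_{I\in\mathcal I}\pm g_I$ satisfies $|f|\le CM^{-1/4}$ and
$\int f^2\le\frac14\sum_{j,j'}2^{-|j-j'|/2}\le2J$. Summing over the signs, we
get $\Ex\exp\sum_{I\in\mathcal I}|x_I|\le2^Je^{2J}$. The part of $U(t,x)$ in
which $I$ lies $k$ levels below $H$ is $2^{-k/2}$ times an average of such sums.
Since $\sum_{k\ge1}2^{-k/2}<3$, Jensen's inequality gives
$\Ex e^{U(t,x)/3}\le e^{3J}$. There are fewer than $2^J$ intervals and chains,
so
\[
\Pb\{x\notin\Kk\}\le2^J\bigl(2e^{-49J}+e^{-13J}\bigr)\le M^{-4}.
\]
The same bound holds for $y$.

Put $\Xi=\1_{\{y\in\Kk\}}\langle\nabla F(y),x-y\rangle$. By~\eqref{test}
and~\eqref{grad}, $|\Ex\Xi|\le CD\sqrt J/\gamma_0$. By Step~2,
$F(x)-F(y)-\Xi\ge0$ when $x,y\in\Kk$. The $L^2$ norm of $F(x)-F(y)-\Xi$ is at
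most $C\sqrt{JM}/\gamma_0$. Thus, for large $M$,
\begin{equation}\label{up}
\Ex F(y)-\Ex F(x)\le CD\sqrt J/\gamma_0+1.
\end{equation}

\emph{Step 5: the expectation of $F$.}
We apply~\eqref{interp} to $F_I(z)=\chi(S_I(z))\phi(z_I)$ and $g=(g_H)$,
interpolating from $X^0$ to $X^{\sigma a}$. The inner integral equals
$\sigma a(t)\Gamma'''_{s,t}(u)/6$ for some $|u|\le K$. Let
$\bar g_I=\sum_{H\supseteq I}g_H$. Then $\bar g_I\le CM^{-1/4}$, and
$\int\bar g_I^3\le C|I|^{-1/2}$ by Minkowski's inequality. For $k=1,2,3$, we
have $|\partial_{g(t)}^k\chi(S_I)|\le C\gamma\bar g_I(t)^k$. Also
$|1-\chi(s)|\le|s|$. Hence
\[
\bigl|\partial_{g(t)}^3F_I(z)-\phi'''(z_I)g_I(t)^3\bigr|
\le C\bigl(\gamma(1+|z_I|)+|S_I(z)|\bigr)\bar g_I(t)^3 .
\]
The shift by $ug(t)$ changes $z_I$ and $S_I$ by $O(M^{-1/4})$. By~\eqref{Xmu},
as $M\to\infty$ the variable $z^s_I$ converges in law to $\xi\sim\Nn(0,1/12)$,
uniformly in $s$ and $I$. Moreover,
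\[
\Ex\phi'''(\xi)=12\,\Ex\,\xi\chi(\xi-b)=bc_0,\qquad c_0>0,
\]
because $\chi(s-1)>\chi(s+1)$ for $s>0$. Therefore
\[
\Gamma'''_{s,t}(u)=bc_0\,g_I(t)^3
+O\bigl(\Ex|S_I(z^s)|+o(1)\bigr)\,\bar g_I(t)^3 .
\]
Note that $w_I|I|^{-1/2}=|I|/M$. On each level, the orthogonality of the
$\eta_H$ gives $\sum_I(|I|/M)S_I(z)^2\le4\gamma^2J=4\gamma_0^2$ for every $z$.
Summing over all $I$, we obtain
\[
\Ex F(x)-\Ex F(z^0)=\sigma b\,\Upsilon+O\bigl(\gamma_0+o(1)\bigr)J,\qquad
\Upsilon=\frac{c_0}6\sum_Iw_I\int ag_I^3\ge\frac{c_0J}{192K}.
\]
The constant in $O(\cdot)$ does not depend on $\gamma_0$. The same formula holds
for $y$, with $\sigma'$ in place of $\sigma$. For small $\gamma_0$ and large
$M$, it follows that $\Ex F(y)-\Ex F(x)\ge cJ$. Together with~\eqref{up}, this
gives $D\ge c\sqrt J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
Consider the points $\vartheta_0=\tau/2$ and
$\vartheta_1=\vartheta_0-\tau/(3n)$. Let $Z$ and $Z'$ be the likelihood ratios
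of $\vartheta_1$ to $\vartheta_0$ in $\Pp_n$ and $\Gg$, and write
$\Delta=\Delta(\Pp_n,\Gg)$. Since kernels contract the norm,
\begin{equation}\label{bin}
\bigl|\Ex|Z-y|-\Ex|Z'-y|\bigr|\le(1+y)\Delta,\qquad y>0.
\end{equation}
With probability at least $p=e^{-L\tau/3}$ there is no event in
$(\vartheta_1,\vartheta_0]$, and then $Z=y_0=e^{-r\tau/3}$. In particular,
$\Ex|Z-1|\ge c_1r$. If $\Delta\ge c_1r/4$, we are done.

Otherwise $\Ex|Z'-1|\ge c_1r/2$, so the Gaussian variable $\ln Z'$ has standard
deviation at least $c_1r/2$. For $s=c_2r$ with a small $c_2$, we then have
$s\le y_0/2$ and $\Pb\{|Z'-y_0|<s\}\le p/2$. The second difference of
$\Ex|Z-y|$ at $y_0$ with step $s$ is $2\Ex(s-|Z-y_0|)^+\ge2sp$. For $Z'$ it is
at most $sp$. Now~\eqref{bin} gives $8\Delta\ge sp$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
We keep the notation of the proof of Lemma~\ref{L3} and use multiresolution
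constraints as in~\cite{DK}. Put $l=\ln(2+n)$. Let $\widehat\lambda$ be the
first element of $\Ff$ such that
\[
\Bigl|U(I)-\int_Iq(\widehat\lambda)\Bigr|\le C_1\sqrt{l|I|/n}
\]
for all dyadic $I\subset(0,\tau]$ with $n|I|\ge l$. If there is none, take a
fixed element. There are at most $Cn$ such intervals. For large $C_1$,
\eqref{mgf} with $|z|=\sqrt{l/(n|I|)}$ shows that the true $\lambda$ satisfies
the constraints with probability at least $1-C/n$. The complementary event
contributes at most $Cr^4$ to the risk.

On the good event, put $v=q(\widehat\lambda)-q(\lambda)$. By \textbf{A2},
$\sup|v|+\operatorname{Var}v\le Cr$. The average of $v$ over each of our
intervals is at most $2C_1\sqrt{l/(n|I|)}$ in absolute value. For $0<x\le Cr$,
put $\sigma=C_2l/(nx^2)$ with a large $C_2$. If $\sigma\le\tau$, take the dyadic
partition with mesh in $[\sigma,2\sigma)$. On its cells the averages of $v$ are
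at most $x/2$ in absolute value. So $v$ oscillates by at least $x/2$ on each
cell meeting $\{|v|>x\}$, and this set has measure at most $Cr\sigma/x$. If
$\sigma>\tau$, this bound is trivial. Integrating against $4x^3\,\dd x$, we
obtain $n\int v^4\le Cr^2l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L7}]
As in~\cite{BZ}, we compare the two models on a problem with many disjoint
perturbations. Put $w=\frac12\ln n$ and $k_0=\lceil\sqrt n\,\rceil$. Choose
disjoint intervals $I_1,\dots,I_{k_0}$ with
\[
4n\int_{I_k}\bigl(\sqrt{\psi+r}-\sqrt\psi\,\bigr)^2=w .
\]
This is possible for large $n$, since their lengths are $O(n^{-4/5}\ln n)$. Let
the indices $0$ and $k$ refer to $\psi$ and $\psi+r\1_{I_k}$, and let $Z_k$ be
the likelihood ratio of $k$ to $0$. In each of the two experiments define
\[
\Gamma=\frac1{k_0}\sum_k\sup_{0\le\phi\le1}\bigl(\Ex_k\phi-e^{w/2}\Ex_0\phi\bigr)
=\frac1{k_0}\sum_k\Pb_k\{\ln Z_k>w/2+\eta\},
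\]
where $\eta$ is an independent standard exponential variable. The suprema are
attained at $\phi_k=\1_{\{Z_k>e^{w/2}\}}$.

Put $m=k_0e^{-w/2}\ge n^{1/4}$. Under $\Pb_k$, the $\phi_j$ with $j\ne k$ are
independent and have means at most $e^{-w/2}$. By Chebyshev's inequality,
$\Pb_k\{\sum_j\phi_j>2m\}\le4/m$. In the Poisson experiment, take the tests
$\widetilde\phi_k=\phi_k\1_{\{\sum_j\phi_j\le2m\}}$. They satisfy
$k_0^{-1}e^{w/2}\sum_k\widetilde\phi_k\le2$. Transferring them to the Gaussian
experiment by a kernel, we get
\begin{equation}\label{list}
\Gamma_{\Pp}-\Gamma_{\Gg}\le3\Delta\bigl(\Pp_n(\Ff_2),\Gg_n(\Ff_2)\bigr)
+4n^{-1/4}.
\end{equation}

Let $\Phi$ be the standard normal distribution function. Then
$\Gamma_{\Gg}=\Ex\Phi(-\eta/\sqrt w)$. In the Poisson experiment,
\[
\Ex_k\ln Z_k-\frac w2=n\int_{I_k}\psi\,H(r/\psi),\qquad
H(x)=(1+x)\ln(1+x)-x-2\bigl(\sqrt{1+x}-1\bigr)^2 .
\]
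We have $H(0)=H'(0)=0$ and $H''(x)=(1+x)^{-1}-(1+x)^{-3/2}$. Thus $H(x)\ge cx^3$
on $[0,L/\ell]$, and $\Ex_k\ln Z_k-w/2\ge crw$. The variance of $\ln Z_k$ is
$w(1+O(r))$ and is at least $cw$. Since $\ln Z_k$ is, up to a constant, a
Poisson integral of a function bounded by $r/\ell$, the Berry--Esseen error is
$O(r/\sqrt w)$. Consequently,
\[
\Gamma_{\Pp}\ge\Ex\Phi\bigl(cr\sqrt w-\eta/\sqrt w\bigr)-\frac{Cr}{\sqrt w}
\ge\Gamma_{\Gg}+c\min\{1,r\sqrt w\}-\frac{Cr}{\sqrt w}\,.
\]
For $n^{-1/10}\le r\le L$, both $r/\sqrt w$ and $n^{-1/4}$ are
$o(\min\{1,r\sqrt w\})$ as $n\to\infty$, uniformly in $r$. The lemma follows
from~\eqref{list}.
\end{proof}

\end{document}
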